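# Convergent Policy Optimization by Successive Convex Relaxation Requires Step Sizes of Order 1/k

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive convex relaxation for safe reinforcement learning. Yu, Yang, Kolar and Wang (2019) state that, almost surely, every limit point of this method at which the surrogate constraint satisfies Slater's condition is stationary. We determine which step sizes support this guarantee, up to a factor of four. Let the step sizes be $\eta_k\sim Ak^{-c_1}$ and the averaging weights $\rho_k\sim Bk^{-c_2}$. We construct a two-parameter problem that meets all the stated assumptions, and on which the guarantee fails with probability one throughout the recommended range $1/2<c_2<c_1<1$. It also fails when $c_1=1$ and $A>2c_2$. Conversely, it holds on every problem when $c_1=1$ and $A<c_2/2$. A one-line change to the algorithm restores it for all these schedules.

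## 1 Introduction

Safe reinforcement learning is commonly modeled as a constrained Markov decision process (CMDP), in which an agent maximizes reward under a budget on expected cost [2]. With function approximation, the objective and the constraint are both nonconvex and are known only through samples.

Yu, Yang, Kolar and Wang [17] solve this problem by successive convex relaxation (SCR), following Liu, Lau and Kananian [10]. The method averages sampled quadratic models with weights $\rho_k$ and takes a step of size $\eta_k$ toward the solution of the resulting convex problem. The main theorem of [17] asks for a constraint qualification only at the limit point under consideration, and it allows the usual two-time-scale step sizes.

We show that these two features are incompatible. With exact information, the slack of a feasible iterate shrinks no faster than $\prod_{j<k}(1-\eta_j)$. The error in the estimated cost is of order $\sqrt{\rho_k}$. If the slack stays larger than the error, the iterates remain feasible and the theorem holds. If the error overtakes the slack, noise can push the iterates across a degenerate part of the boundary. Restoring feasibility can then undo a fixed amount of progress, however small the violation was, and this can happen infinitely often.

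**Related work.** The statement in [17] is adapted from Theorem 1 of [10], and our infinitely differentiable example also applies to that theorem with these surrogates. Off-policy and actor-critic methods have since been built on the same scheme [14, 15]; we do not analyze them. Other work replaces the constraint by a penalty [16], or proves complexity bounds under qualifications that hold beyond a single limit point [4, 9, 11]. Without constraints, Lipschitz gradients and the usual step sizes make every limit point of stochastic gradient descent stationary [3]. We know of no published counterexample to the theorems of [10, 17].

Several ingredients have precedents. Flat oscillating functions are the classical way to make gradient trajectories travel far [1, 6]. Pemantle [12] showed that whether an urn process can converge to a one-sided attractor depends on a race between drift and noise, and our threshold is of this kind. Pathological dynamics of nonsmooth subgradient methods appear in [7, 13]. Adding a tracking error to a Lyapunov function is standard; see, for example, [8]. Our modification resembles the $\epsilon$-active constraints of Zoutendijk [18].

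**Our contribution.** First, we give an explicit CMDP on which SCR almost surely has strictly feasible, nonstationary limit points whenever $\lim k\eta_k>2c_2$. Second, we prove the guarantee when $\lim k\eta_k<c_2/2$, from any initial point. Third, we modify the constraint level so that the guarantee holds for all the schedules considered.

## 2 Background

**Constrained MDP.** Let $\{\pi_\theta\}$ be a policy class indexed by a compact convex set $\Theta$. With reward $r$, cost $d$ and discount factor $\gamma$, the problem is
$$
\min_{\theta\in\Theta}\ J(\theta)=\mathbb E_{\pi_\theta}\Big[-\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big]
\quad\text{subject to}\quad
D(\theta)=\mathbb E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t d(s_t,a_t)\Big]\le0 .
$$
The budget has been absorbed into the cost. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

**Stationary points.** A feasible $\theta$ is *stationary* if it satisfies the KKT conditions: for some $\lambda\ge0$ with $\lambda D(\theta)=0$,
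$$\langle\nabla J(\theta)+\lambda\nabla D(\theta),\theta'-\theta\rangle\ge0\qquad\text{for all }\theta'\in\Theta .$$
Fix $\tau>0$. For $F\in\{J,D\}$ let
$$q_F(\theta';\theta)=F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\tau\|\theta'-\theta\|^2 .$$
We call $\theta$ a *Slater point* if $q_D(\theta';\theta)<0$ for some $\theta'\in\Theta$. Every strictly feasible point is a Slater point. A *Fritz John point* is a feasible point that is stationary or is not a Slater point.

## 3 Algorithm

At iteration $k\ge1$ the algorithm draws sample functions $J_k^*,D_k^*$. For $F\in\{J,D\}$ it forms
$$\overline F^{(k)}(\theta)=(1-\rho_k)\overline F^{(k-1)}(\theta)+\rho_k\big[F_k^*(\theta_k)+\langle\nabla F_k^*(\theta_k),\theta-\theta_k\rangle+\tau\|\theta-\theta_k\|^2\big].$$
It then computes
$$\overline\theta_k=\arg\min\big\{\overline J^{(k)}(\theta):\theta\in\Theta,\ \overline D^{(k)}(\theta)\le\ell_k\big\}.\tag{1}$$
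If (1) is infeasible, $\overline\theta_k$ is the minimizer of $\overline D^{(k)}$ over $\Theta$. The update is
$$\theta_{k+1}=\theta_k+\eta_ku_k,\qquad u_k=\overline\theta_k-\theta_k .$$
*SCR* is the case $\ell_k=0$. It is Algorithm 1 of [17], with the subproblems solved over $\Theta$ as in [10].

**Normalization.** We take $\rho_1=1$. The zero initialization of [17] reduces to this case. Dividing both surrogates by $W_k=1-\prod_{j\le k}(1-\rho_j)$ preserves the iterates and replaces $\rho_k$ by the asymptotically equal weight $\rho_k/W_k$.

**A modified constraint level.** *Modified SCR* uses
$$\ell_k=\min\big\{0,\ \max\{\overline D^{(k)}(\theta_k),-\epsilon_k\}\big\},\qquad \epsilon_k=1/\log(k+1).\tag{2}$$
When the estimated cost lies in $[-\epsilon_k,0]$, the subproblem requires only that it not increase.

## 4 Theoretical Result

**Assumption 1.** The numbers $\eta_k,\rho_k$ lie in $(0,1]$, $\eta_k$ is decreasing, and $\eta_k\sim Ak^{-c_1}$, $\rho_k\sim Bk^{-c_2}$ with $A,B>0$ and $1/2<c_2<c_1\le1$.

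**Assumption 2.** The pairs $(J_k^*,D_k^*)$ are i.i.d. with mean $(J,D)$. They are differentiable near $\Theta$, and their values, their gradients and the Lipschitz constants of their gradients are uniformly bounded.

**Assumption 3.** Every stationary point of the problem $\min_\Theta D$ satisfies $D\le0$.

These conditions imply the three assumptions of [17]. Assumption 1 allows an arbitrarily small initial step. By Lemma 6 below, along a subsequence $\theta_k\to\tilde\theta$ the surrogate $\overline D^{(k)}$ tends to $q_D(\cdot;\tilde\theta)$. The stationarity claim of [17] is therefore:

> **(G)** Almost surely, every limit point of $\{\theta_k\}$ that is a Slater point is stationary.

It is asserted there for a small initial step, given either a feasible initial point or Assumption 3. Our main theorem shows that it can fail even when both are given.

**Theorem 1.** *For every $\tau>0$ there exist $\delta>0$ and a two-parameter CMDP satisfying Assumptions 2 and 3 with the following property. Suppose Assumption 1 holds with*
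$$c_1<1,\qquad\text{or with}\qquad c_1=1\ \text{ and }\ A>2c_2 .$$
*Then, from every initial point, SCR almost surely has a strictly feasible limit point at distance at least $\delta$ from every Fritz John point. In particular, (G) fails.*

*There is also such a CMDP with $C^\infty$ sample functions for which the same conclusion holds whenever $4c_1+c_2\le4$.*

The first part covers the whole range of exponents recommended in [17]. The second covers the exponents $(3/4,2/3)$ used in its experiment. The step-size condition in the first part is tight up to a factor of four.

**Theorem 2.** *Under Assumptions 1 and 2 with $c_1=1$ and $A<c_2/2$, SCR satisfies (G) from every initial point.*

**Theorem 3.** *Under Assumptions 1 and 2, modified SCR satisfies (G) from every initial point.*

Without the modification, the guarantee has an exponential price.

**Corollary 4.** *Fix $\tau$ and a schedule satisfying Assumption 1. Suppose SCR satisfies (G) from feasible initial points on all problems satisfying Assumptions 2 and 3. Then, on the noiseless problem $\Theta=[0,1]$, $J(\theta)=\varepsilon\theta$, $D\equiv-\tau$, SCR started at $1$ needs $\Omega(e^{\tau/(2\varepsilon)})$ iterations to reach $[0,1/2]$.*

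The proofs are in the appendix. We leave open the window $c_1=1$, $c_2/2\le A\le2c_2$. We also do not settle the case of analytic data, or the remaining schedules for $C^\infty$ data. In particular, we do not claim that SCR cycles on the linear-quadratic problem of [17].

## 5 Application to a One-Step Control Problem

We now construct the CMDP of Theorem 1. Multiplying rewards and costs by $2\tau$ reduces the construction to $\tau=1/2$.

**The instance.** Write $\theta=(x,y)$ and $(p,w)=(x+2,\ y/100)$. Let $\Theta$ be the set where $(p,w)$ lies in the convex polygon with vertices $V_1,\dots,V_7$ equal to
$$(3,2),\ (0,7),\ (-8,8),\ (-17,0),\ (-18,-18),\ (1,-38),\ (3,-38).$$
This polygon contains the rectangle $[1,3]\times[-38,2]$, and the origin is an interior point.

Let $\psi$ and $f$ vanish on $(-\infty,0]$. For $t>0$, set $\psi(t)=t^2$ in the first part of Theorem 1 and $\psi(t)=e^{-1/t}$ in the second. In both parts set
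$$f(t)=\exp\big(2\sin t^{-2}-t^{-2}-2\big),\qquad\text{so that}\qquad f'(t)=2t^{-3}(1-2\cos t^{-2})f(t).$$
The function $f$ is $C^\infty$ and positive on $(0,\infty)$, and positive zeros of $f'$ accumulate at $0$. Define
$$G(w)=\frac{10-w}{50},\qquad h(\theta)=\frac{\psi(-x)}{16}+\psi(w-1),$$
$$J(\theta)=-\frac{p^2+w^2}{2},\qquad D(\theta)=f(x)G(w)-h(\theta).$$
On $\Theta$ we have $0<G<1$, $fG<\psi(1)$ and $\partial_yD\le0$.

The initial state $(\xi,\zeta)$ is uniform on $[-1,1]^2$, and the policy plays the action $\theta$. It receives reward $-J^*(\theta)$ and cost $D^*(\theta)$, where
$$J^*(\theta)=J(\theta)-\zeta x,\qquad D^*(\theta)=D(\theta)+\xi .$$
The process then enters an absorbing state with zero reward and cost. As in the experiment of [17], all randomness comes from the initial state. Assumption 2 holds. Let
$$Z=\{\theta\in\Theta:x=0,\ w\le1\},\qquad \theta^\dagger=(-2,0).$$

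**Proposition 5.** *Assumption 3 holds. The only stationary point is $\theta^\dagger$, and the set of Fritz John points is $Z\cup\{\theta^\dagger\}$.*

*Proof.* On $Z$ we have $D=0$ and $\nabla D=0$, while increasing $x$ stays in $\Theta$ and strictly decreases $J$. These points are neither Slater nor stationary.

Suppose $\theta\notin Z$ and $D(\theta)\ge0$. Then $x>0$ and $w<2$, so increasing $y$ stays in $\Theta$, and $\partial_yD<0$. This proves Assumption 3. If $D(\theta)=0$, it also shows that $\theta$ is a Slater point. In that case $w>1$, so $\partial_yJ<0$ as well and $\theta$ is not stationary.

Suppose $D(\theta)<0$. In the interior of $\Theta$, $\nabla J$ vanishes only at $\theta^\dagger$. The products $\langle V_i,V_{i+1}-V_i\rangle$ for $i=1,\dots,6$ are $1,7,8,17,18,2$. Hence $J$ has negative derivative along each edge $[V_i,V_{i+1})$. On the last edge $[V_7,V_1)$, feasibility forces $w>1$, so $\partial_yJ<0$. ∎

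**The cycle.** The following picture is informal and is not used in the proof. The iterates travel counterclockwise around $\theta^\dagger$ until they reach the bottom of $Z$. Noise pushes them slightly across $Z$, into one of the infinitely many grooves of $f$. The feasibility steps cannot cross back over the ridges of $f$. They follow the groove upward to $w>1$, and the next lap begins.

## A Auxiliary lemmas

This section applies to both algorithms under Assumptions 1 and 2. "For large $k$" means beyond an almost surely finite random index.

Let $\omega_{k,j}=\rho_j\prod_{i=j+1}^k(1-\rho_i)$, so that $\sum_{j\le k}\omega_{k,j}=1$. For $F\in\{J,D\}$ write
$$\overline F^{(k)}(\theta_k+u)=v_k^F+\langle g_k^F,u\rangle+\tau\|u\|^2,\qquad \Lambda_k^2=\sum_{j\le k}\omega_{k,j}\|\theta_j-\theta_k\|^2 .$$
Let $L$ be a Lipschitz constant of the gradients and $M=L+2\tau$. Fix $\beta\in(0,c_2/2)$ with $c_1+2\beta>1$, and put $e_k=k^{-\beta}$. Then $\sum\eta_ke_k^2<\infty$.

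**Lemma 6.** *We have $\Lambda_k\to0$ and*
$$\Lambda_{k+1}\le(1-\rho_{k+1}/2)\Lambda_k+\eta_k\|u_k\|.\tag{3}$$
*Moreover, $\sigma_k^2:=\sum_j\omega_{k,j}^2\asymp k^{-c_2}$, and for large $k$,*
$$|v_k^F-F(\theta_k)|\le e_k+M\Lambda_k^2,\qquad \|g_k^F-\nabla F(\theta_k)\|\le e_k+M\Lambda_k.\tag{4}$$
*Hence $\overline F^{(k)}\to q_F(\cdot;\tilde\theta)$ uniformly on $\Theta$ along any subsequence with $\theta_k\to\tilde\theta$.*

*Proof.* Minkowski's inequality gives $\Lambda_{k+1}\le\sqrt{1-\rho_{k+1}}\,(\Lambda_k+\eta_k\|u_k\|)$, which implies (3). Since $u_k$ is bounded, $\eta_k=o(\rho_{k+1})$ and $\sum\rho_k=\infty$, we get $\Lambda_k\to0$. The order of $\sigma_k^2$ follows by induction, as in [5], from $\sigma_k^2=(1-\rho_k)^2\sigma_{k-1}^2+\rho_k^2$ and $1/k=o(\rho_k)$.

Write $\overline F^{(k)}=\sum_j\omega_{k,j}q_F(\cdot;\theta_j)+N_k$. At $\theta_k$, the value and gradient of the sum differ from those of $F$ by at most $M\Lambda_k^2$ and $M\Lambda_k$. The remainder $N_k$ is affine, and its coefficients are $\omega_{k,j}$-weighted sums of bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, they are $O(\sigma_k\sqrt{\log k})=o(e_k)$ almost surely. ∎

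Define $U_k^F=F(\theta_k)+M\Lambda_k^2$ and $\Delta_k^F=\overline F^{(k)}(\overline\theta_k)-v_k^F$. By (4),
$$U_k^D-2M\Lambda_k^2-e_k\le v_k^D\le U_k^D+e_k.\tag{5}$$

**Lemma 7.** *For large $k$,*
$$U_{k+1}^F\le U_k^F+\eta_k\Big[\Delta_k^F-\frac\tau2\|u_k\|^2-2M\Lambda_k^2+\frac2\tau e_k^2\Big].\tag{6}$$
*If in addition (1) is feasible, then*
$$U_{k+1}^D\le(1-\eta_k)U_k^D+\eta_k\Big[2e_k-\frac\tau2\|u_k\|^2\Big].\tag{7}$$

*Proof.* Smoothness, (4) and Young's inequality give
$$F(\theta_{k+1})\le F(\theta_k)+\eta_k\Big[\langle g_k^F,u_k\rangle+\Big(\frac\tau4+\frac{L\eta_k}2\Big)\|u_k\|^2+\frac2\tau\big(e_k^2+M^2\Lambda_k^2\big)\Big].$$
By (3) and convexity of the square,
$$\Lambda_{k+1}^2\le(1-\rho_{k+1}/2)\Lambda_k^2+2\eta_k^2\|u_k\|^2/\rho_{k+1}.$$
Add $M$ times the second inequality to the first. Using $\eta_k=o(\rho_{k+1})$ and $\Delta_k^F=\langle g_k^F,u_k\rangle+\tau\|u_k\|^2$, we obtain (6). If (1) is feasible, then $\Delta_k^D\le-v_k^D$, and (5) yields (7). ∎

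**Lemma 8.** *Almost surely, every limit point $\tilde\theta$ has the following properties.*

*(i) If $D(\tilde\theta)>0$, then $\tilde\theta$ is stationary for $\min_\Theta D$ and is not a Slater point.*

*(ii) If $\tilde\theta$ is a nonstationary Slater point, then $\sum\eta_k\|u_k\|^2=\infty$, and every neighborhood of $\tilde\theta$ contains a strictly feasible limit point.*

*Proof.* Call $\tilde\theta$ *moving* if, for some $\delta_1>0$, we have $\|u_k\|\ge\delta_1$ for all large $k$ with $\|\theta_k-\tilde\theta\|\le\delta_1$. If it is not moving, some subsequence has $\theta_k\to\tilde\theta$ and $u_k\to0$.

If it is moving, take $\theta_{k_n}\to\tilde\theta$ and $T>0$ with $T\operatorname{diam}\Theta<\delta_1/2$. Let $m_n$ be the first index with $\sum_{k_n\le k<m_n}\eta_k\ge T$. For large $n$, the iterates in the window $[k_n,m_n]$ stay within $\delta_1$ of $\tilde\theta$. Each window contributes at least $T\delta_1^2$ to $\sum\eta_k\|u_k\|^2$, so this series diverges.

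(i) Whether or not (1) is feasible, $\Delta_k^D\le(-v_k^D)_+$. For any $t>0$, (5) and (6) therefore give
$$U_{k+1}^D\le\max\{U_k^D,t\}+2\eta_ke_k^2/\tau$$
for large $k$. Thus $\max\{U_k^D,t\}$ converges for every $t>0$, and so $D(\theta_k)_+$ converges.

If $D(\tilde\theta)>0$, it follows that $v_k^D>0$ and $\Delta_k^D\le0$ for large $k$. Summing (6) shows that $\tilde\theta$ is not moving. Along the resulting subsequence, $\overline D^{(k)}(\overline\theta_k)\to D(\tilde\theta)>0$. Hence (1) is infeasible there, and $\overline\theta_k$ minimizes $\overline D^{(k)}$. In the limit, $\tilde\theta$ minimizes $q_D(\cdot;\tilde\theta)$ over $\Theta$, which proves (i).

(ii) By (i), $D(\tilde\theta)\le0$. Since $\tilde\theta$ is a Slater point and $\ell_k\to0$, problem (1) is feasible whenever $k$ is large and $\theta_k$ is near $\tilde\theta$.

Suppose $\tilde\theta$ is not moving. Passing to the limit in (1) gives $q_J(\tilde\theta;\tilde\theta)\le q_J(\theta;\tilde\theta)$ for all $\theta\in\Theta$ with $q_D(\theta;\tilde\theta)<0$. By Slater's condition, $\tilde\theta$ solves the limiting convex problem and satisfies its KKT conditions. These say that $\tilde\theta$ is stationary, a contradiction.

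So $\tilde\theta$ is moving, and the series diverges. For all small $T$, iterating (7) over the windows gives
$$\limsup_n D(\theta_{m_n})\le-(1-e^{-T})\tau\delta_1^2/4<0 .$$
The limit points of $\{\theta_{m_n}\}$ lie within $T\operatorname{diam}\Theta$ of $\tilde\theta$. ∎

## B Proof of Theorem 1

Consider the instance of Section 5, with $\tau=1/2$. Set $\kappa=1/8$ if $\psi(t)=t_+^2$, and $\kappa=0$ in the $C^\infty$ case. Let $\Gamma_k=\prod_{j<k}(1-\kappa\eta_j)$. The conditions of the theorem imply
$$\sum_k\eta_k\,k^{-c_2/4}/\Gamma_{k+1}=\infty.\tag{8}$$
Indeed, for $\kappa=1/8$, the factor $1/\Gamma_k$ grows faster than any power of $k$ if $c_1<1$, and equals $k^{A/8+o(1)}$ if $c_1=1$. For $\kappa=0$, (8) is the condition $4c_1+c_2\le4$.

Let $\mathcal N$ and $\mathcal N^\dagger$ be the closed $\delta_0$-neighborhoods of $Z$ and $\theta^\dagger$ in $\Theta$. The constant $\delta_0>0$ is small, and all requirements on it below depend only on the instance. We will show that the iterates almost surely leave each of these sets infinitely often.

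In Steps 1–3 we work on the event that $\theta_k\in\mathcal N$ for all large $k$. We abbreviate $g_k=g_k^D$ and $v_k=v_k^D$. A subscript $x$ denotes the first coordinate, and $C$ denotes constants. Let $z_k=-2\sum_j\omega_{k,j}\xi_j$. The cost gradients are exact, so the proof of Lemma 6 gives
$$\|g_k-\nabla D(\theta_k)\|\le M\Lambda_k,\qquad |v_k+z_k/2-D(\theta_k)|\le M\Lambda_k^2.\tag{9}$$

**Step 1: the update near $Z$.** Put $R_k=\sqrt{(\|g_k\|^2-2v_k)_+}$. We claim that for large $k$,
$$u_{k,x}\ge-g_{k,x}+0.98R_k,\qquad \|u_k\|\le\|g_k\|+R_k.\tag{10}$$
When nonempty, the set $\{\overline D^{(k)}\le0\}$ is the disc of radius $R_k$ centered at
$$o_k=\theta_k-g_k=\sum_j\omega_{k,j}\big(\theta_j-\nabla D(\theta_j)\big).\tag{11}$$
Since $D$ and $\nabla D$ vanish on $Z$, taking $\delta_0$ small makes $\limsup(\|g_k\|+R_k)$ as small as we wish. Near $Z$, the set $\Theta$ coincides with the half-plane $H=\{w\ge-38\}$. By (11) and $\partial_yD\le0$, we have $o_k\in H$. If the disc is empty, then $\overline\theta_k=o_k$ and (10) holds.

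Otherwise, $\overline\theta_k$ is the point of the disc in $H$ nearest to $\theta_k-g_k^J$. Let $n$ be the unit vector from $o_k$ toward $\theta_k-g_k^J$. On $Z$ we have $-\nabla J=(2,w/100)$ with $|w|\le38$, and $2/\sqrt{4+0.38^2}>0.982$. Thus $n_x\ge0.98$ for small $\delta_0$ and large $k$.

If $o_k+R_kn\in H$, this point is $\overline\theta_k$. If not, $\overline\theta_k$ is the right endpoint of the chord cut out by $\partial H$. That chord is at distance less than $R_k|n_y|$ from $o_k$, so its half-length is at least $R_kn_x$. Both cases give (10).

**Step 2: the iterates cannot overshoot $Z$ and remain in $\mathcal N$.** We claim that for large $k$,
$$X_k:=x_k-\Lambda_k/100\le0.\tag{12}$$

We first show that $\liminf x_k\le0$. At a feasible point of $\mathcal N$ with $x>0$, we have $\psi(w-1)\ge fG$. Both choices of $\psi$ satisfy $\psi'\ge\psi\log^2\psi$ near $0^+$, and $t\log^2t$ is increasing near $0^+$. Since $fG\le\exp(-x^{-2})$,
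$$100\,|\partial_yD|\ge fGx^{-4},\qquad |\partial_xD|\le6fGx^{-3}.$$
For small $\delta_0$ this gives $|\partial_yD|\ge|\partial_xD|$, and hence
$$-\partial_xD+0.98\sqrt{\|\nabla D\|^2-2D}>0 .$$
All limit points are feasible, by Lemma 8(i) and Proposition 5. If $\liminf x_k>0$, then (10) and compactness give $\liminf u_{k,x}>0$. This is impossible because $\sum\eta_k=\infty$.

Next, fix $\lambda\in(0,1/2)$, and let $x^\circ\in(0,\delta_0)$ be a zero of $f'$. We may assume $|f''|\le1$ on $[0,\delta_0]$. Then $x-\partial_xD(\theta)\ge x^\circ$ for all $\theta\in\mathcal N$ with $x\ge x^\circ$. Put $a_k=x_k-x^\circ$ and $b_k=o_{k,x}-x^\circ$. By (10) and (11),
$$a_{k+1}\ge(1-\eta_k)a_k+\eta_kb_k,\qquad b_{k+1}\ge(1-\rho_{k+1})b_k\quad\text{if }a_{k+1}\ge0 .$$
For large $k$, independently of $x^\circ$, we also have $(1+\lambda)\eta_k\le\lambda\rho_{k+1}$. If $a_k\ge\lambda(b_k)_-$, it follows that
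$$a_{k+1}\ge\big((1-\eta_k)\lambda-\eta_k\big)(b_k)_-\ge\lambda(1-\rho_{k+1})(b_k)_-\ge0,$$
and hence $a_{k+1}\ge\lambda(b_{k+1})_-$. The inequality thus persists, which gives $\liminf x_k\ge x^\circ$, a contradiction.

Since $x^\circ$ can be arbitrarily small, we conclude that $x_k\le\lambda(o_{k,x})_-$ for all large $k$. When $x_k>0$, this and (9) imply
$$x_k\le\lambda|g_{k,x}|\le\lambda(x_k+M\Lambda_k).$$
Choosing $\lambda$ small proves (12).

**Step 3: a linear lower bound on the motion.** Let
$$\nu_k=\big(\|\nabla h(\theta_k)\|^2+2h(\theta_k)\big)^{1/2}.$$
On $\mathcal N$ we have $f(x)\le x_+^2$ and $|f'(x)|\le x_+$. So (9) and (12) give
$$\|g_k+\nabla h(\theta_k)\|\le C\Lambda_k,\qquad \|g_k\|^2-2v_k\ge\nu_k^2+z_k-C\Lambda_k\nu_k-C\Lambda_k^2.\tag{13}$$

Set $\alpha=0.705$, $\alpha'=\sqrt{1-\alpha^2}>\alpha$, and
$$\varphi(z)=\alpha'\sqrt{z_+}-\alpha\sqrt{z_-}.$$
For $t\ge0$ and $z\in\mathbb R$,
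$$\sqrt{(t^2+z)_+}\ge\alpha t+\varphi(z).\tag{14}$$
For $z\ge0$ this is the Cauchy–Schwarz inequality. For $z<0$ the left side is at least $(t-\sqrt{|z|})_+$.

By Young's inequality, the last expression in (13) is at least $(0.7\nu_k/\alpha)^2+z_k-C\Lambda_k^2$. Then (14) gives
$$R_k\ge0.7\nu_k+\varphi(z_k)-C\Lambda_k .$$
Combining this with (10), (13) and $0.97\cdot0.7-0.01>2/3$, we obtain
$$u_{k,x}-\frac{\|u_k\|}{100}\ge\frac23\nu_k-|\partial_xh(\theta_k)|+0.97\varphi(z_k)-C\Lambda_k.\tag{15}$$

For both choices of $\psi$,
$$\tfrac23\nu_k-|\partial_xh(\theta_k)|\ge\kappa(x_k)_- .$$
In the quadratic case, $|\partial_xh|=x_-/8$ and $\nu\ge3x_-/8$. In the $C^\infty$ case, $\psi'=o(\sqrt\psi)$ at $0^+$, so the bound holds for small $\delta_0$.

Now use (3), (15) and $(x_k)_-\ge-X_k-\Lambda_k/100$:
$$X_{k+1}\ge(1-\kappa\eta_k)X_k+0.97\,\eta_k\varphi(z_k)+(\rho_{k+1}/200-C\eta_k)\Lambda_k .$$
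The last term is nonnegative for large $k$. Divide by $\Gamma_{k+1}$ and sum. In view of (12), the sequence
$$S_k=\sum_{j\le k}\eta_j\varphi(z_j)/\Gamma_{j+1}$$
is bounded above on the event under consideration.

**Step 4: $\sup_kS_k=\infty$ almost surely.** Each $z_j$ is symmetric, with $\mathbb Ez_j^2\asymp j^{-c_2}$ and $\mathbb Ez_j^4\le3(\mathbb Ez_j^2)^2$. Hölder's inequality gives
$$\mathbb E\varphi(z_j)=\frac{\alpha'-\alpha}2\,\mathbb E|z_j|^{1/2}\asymp j^{-c_2/4},\qquad \|\varphi(z_j)\|_{L^2}\le Cj^{-c_2/4}.$$
By (8), $\mathbb ES_k\to\infty$. By Minkowski's inequality, $\|S_k\|_{L^2}\le C\,\mathbb ES_k$. The Cauchy–Schwarz inequality then gives
$$\Pr\big(S_k\ge\tfrac12\mathbb ES_k\big)\ge\frac{(\mathbb ES_k)^2}{4\,\mathbb ES_k^2}\ge\frac1{4C^2}.$$
Hence $\Pr(\sup_kS_k=\infty)>0$.

This is a tail event. Changing $\xi_1,\dots,\xi_m$ changes $\varphi(z_j)$ by at most $C\exp(-\frac12\sum_{m<i\le j}\rho_i)$, whereas $1/\Gamma_{j+1}\le\exp(\sum_{i\le j}\eta_i)$. Since $\eta_i=o(\rho_i)$ and $c_2<1$, the resulting change in $S_k$ is bounded uniformly in $k$. By Kolmogorov's zero–one law, the probability is one. Together with Step 3, this shows that the iterates almost surely leave $\mathcal N$ infinitely often.

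**Step 5: the iterates do not remain near $\theta^\dagger$.** The point $\theta^\dagger$ is interior and strictly feasible, and $\nabla J(\theta^\dagger)=0$. Suppose $\theta_k\in\mathcal N^\dagger$ for all large $k$. For small $\delta_0$, $\overline\theta_k$ is then the unconstrained minimizer of $\overline J^{(k)}$ from some index $K$ on. The $p$-coordinates of $\overline\theta_k$ and $\theta_k$ obey
$$\overline p_k=(1-\rho_k)\overline p_{k-1}+\rho_k(2p_k+\zeta_k),\qquad p_{k+1}=(1-\eta_k)p_k+\eta_k\overline p_k .$$

Fix $K$, and run this linear recursion from the actual $p_K$ and the $p$-coordinate of the unconstrained minimizer of $\overline J^{(K-1)}$. Neither starting value depends on $\zeta_K$. Let $p_k'$ and $\overline p_k'$ be the coefficients of $\zeta_K$. The quantity $\min\{p_{k+1}',\overline p_k'\}$ is positive at $k=K$ and nondecreasing. Since $\sum\eta_k=\sum\rho_k=\infty$,
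$$\liminf p_k'\ge\liminf\overline p_k'\ge2\liminf p_k',$$
so $p_k'\to\infty$.

Given all the other noise variables, at most one value of $\zeta_K$ therefore keeps $p_k$ bounded. This has probability zero. Taking a union over $K$ shows that the iterates almost surely leave $\mathcal N^\dagger$ infinitely often.

**Conclusion.** The sets $\mathcal N$ and $\mathcal N^\dagger$ are a positive distance apart, and $\|\theta_{k+1}-\theta_k\|\to0$. So almost surely infinitely many iterates lie outside both, and some limit point is at distance at least $\delta_0$ from $Z\cup\{\theta^\dagger\}$. It is feasible by Lemma 8(i), and it is a nonstationary Slater point by Proposition 5. Lemma 8(ii) gives a strictly feasible limit point within $\delta_0/2$ of it. The theorem follows with $\delta=\delta_0/2$. ∎

## C Proofs of Theorems 2 and 3 and Corollary 4

Suppose a nonstationary Slater limit point exists. By Lemma 8(ii),
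$$\sum_k\eta_k\|u_k\|^2=\infty,\qquad \liminf_kU_k^D<0.\tag{16}$$
For each theorem we show that $v_k^D\le\ell_k$ for all large $k$. Then $\theta_k$ is feasible in (1), so $\Delta_k^J\le0$. Summing (6) with $F=J$ gives $\sum\eta_k\|u_k\|^2<\infty$, which contradicts (16).

**Proof of Theorem 2.** Choose $\beta\in(A,c_2/2)$ and $Q\ge1$ with $A(1+2/Q)<\beta$. By (16), $U_k^D\le-Qe_k$ for arbitrarily large $k$. At such an index, (5) gives $v_k^D\le0$, so (1) is feasible. By (7),
$$U_{k+1}^D\le-Qe_k\big[1-(1+2/Q)\eta_k\big]\le-Qe_{k+1}.$$
The last inequality holds for large $k$ because $e_{k+1}/e_k=1-\beta/k+O(k^{-2})$ and $k\eta_k\to A$. By induction, $v_k^D\le0=\ell_k$ from then on. ∎

**Proof of Theorem 3.** Let $E_k=\frac2\tau\sum_{j\ge k}\eta_je_j^2$. Both $E_k$ and $e_k$ decay polynomially, so both are at most $\epsilon_k/4$ for large $k$. By (16),
$$U_k^D+E_k\le-\epsilon_k/4$$
for arbitrarily large $k$. At such an index, (5) gives $v_k^D\le0$. Then (2) gives $\ell_k=\max\{v_k^D,-\epsilon_k\}\ge v_k^D$. Using (5) again,
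$$\Delta_k^D\le(-\epsilon_k-v_k^D)_+\le(-\epsilon_k/2-U_k^D)_++2M\Lambda_k^2 .$$
Now (6) yields
$$U_{k+1}^D+E_{k+1}\le\max\{U_k^D,-\epsilon_k/2\}+E_k\le-\epsilon_k/4\le-\epsilon_{k+1}/4 .$$
By induction, $v_k^D\le\ell_k$ from then on. ∎

**Proof of Corollary 4.** Theorem 1 forces $c_1=1$ and $A\le2c_2<2$. Hence $\sum_{j\le k}\eta_j\le2\log k+O(1)$. In the stated problem the surrogate constraint holds on all of $[0,1]$, so
$$\overline\theta_k\ge\sum_j\omega_{k,j}\theta_j-\frac{\varepsilon}{2\tau}.$$
Thus $\min_{j\le k}\theta_j$ decreases by at most $\eta_k\varepsilon/(2\tau)$ at iteration $k$. Reaching $[0,1/2]$ requires $\sum_{j\le k}\eta_j\ge\tau/\varepsilon$, which gives the bound. ∎
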